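# On the Oblivious Transfer and Commitment Capacities of Unfair Noisy Channels with Free Quantum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unfair noisy channel is one whose noise a cheating party can partly control. Crépeau, Dowsley and Nascimento found the commitment capacity of the binary unfair channel for a restricted class of classical protocols, and asked for its oblivious transfer capacity. We answer this question in the model where the free noiseless link between the parties can carry qubits. For every finite-dimensional memoryless unfair channel without feedback, classical or quantum, the commitment capacity and the string oblivious transfer capacity are then equal and do not depend on which party plays which role. They are given by a single-letter min–sup formula, whose auxiliary systems we do not bound in dimension. For a non-trivial binary $(\gamma,\delta)$-channel the value is $2\left[h(\gamma)-h\left(\frac{\delta-\gamma}{1-2\gamma}\right)\right]$. For fixed $\gamma$ this vanishes linearly at the triviality threshold, while we show that the oblivious transfer capacity with a classical link vanishes at least quadratically. We also give a classical unfair channel that allows no commitment in either direction with a classical link, but has positive capacities with a quantum one.

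## I. Introduction

**Commitment and oblivious transfer.** In a commitment protocol one party fixes a string that stays hidden until she opens it, and that she cannot change in the meantime. In oblivious transfer (OT) a sender holds two strings, and a receiver obtains one of them without revealing which. OT suffices for all secure two-party computation [2]. Against unbounded adversaries, neither task can be built from noiseless communication, even if it is quantum [3], [4]. Both can be built from noisy channels [5].

**Unfair noisy channels.** A cheater with better equipment may see less noise than the protocol expects. Damgård, Kilian and Salvail [6] modelled this by the $(\gamma,\delta)$-unfair noisy channel (UNC). It is a binary symmetric channel whose crossover probability a dishonest party may set anywhere in $[\gamma,\delta]$. It yields commitment exactly when $\delta<2\gamma(1-\gamma)$, and OT was obtained for part of that range in [7]. In the elastic variant [8], only the receiver has such control.

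**Capacities.** Winter, Nascimento and Imai [9] determined the commitment capacity of fair memoryless channels. Crépeau, Dowsley and Nascimento [1] showed that for the UNC it is $h(\gamma)-h(\theta)$, with $\theta=\frac{\delta-\gamma}{1-2\gamma}$. Their converse assumes that the public discussion is independent of the channel output given the input. Other particular families of unreliable channels were treated in [10], [11].

Less is known about OT capacity [12], [13], for which bounds are still being improved on the fair binary symmetric channel [14]. Determining it for the UNC is the first open problem of [1]. Commitment over fair quantum channels, with classical discussion, was studied in [15], [16].

**Quantum communication.** A noiseless quantum link is useless by itself, but it turns commitment into OT [17], [18]. Winkler and Wullschleger [19] showed that it can beat the classical efficiency bounds for OT and can increase commitment capacity. Dupuis et al. [20] combined it with an interactive cut-and-choose functionality to obtain commitment. These works assume trusted resources over which a cheater has no extra control.

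Our contribution is to determine both capacities, given a quantum link, for all finite-dimensional memoryless unfair channels without feedback. The protocols are composable, and the converse allows arbitrary interaction. We evaluate the formula for the UNC and prove an unbounded advantage over classical OT protocols. We also show that a classically useless unfair channel can become complete for two-party computation. The exact OT capacity of the UNC with a classical link remains open.

Section II collects tools, and Section III gives the model and the theorems. Sections IV and V prove the direct part and the converse. Section VI treats classical channels, and Section VII lists open questions.

## II. Preliminaries

### A. Notation

All quantum systems are finite-dimensional. Logarithms are in base 2, and $h$ is the binary entropy. Distance means trace distance, and the fidelity of $\rho$ and $\sigma$ is $\|\sqrt\rho\sqrt\sigma\|_1$. The symbol $\|\cdot\|$ denotes the vector or operator norm. Identity factors are omitted.

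A quantity is *exponentially small* if it is at most $2^{-cn}$ for large $n$, with $c>0$ independent of the adversary.

If $\dim Q=d$, the $d^{2n}$ generalized Pauli operators $P_u$ on $Q^n$ satisfy, for every operator $\Pi$ on $Q^n$ and further systems,

$$\sum_u P_u\Pi P_u^\dagger=d^n\,\mathrm{tr}_{Q^n}\Pi. \tag{1}$$

### B. Entropies

The conditional von Neumann entropy $H(Q|K)$ is concave in the state, and it does not decrease when a channel acts on $K$. For a pure state on $AQB$ we have $H(Q|A)=-H(Q|B)$. For two states within distance $\varepsilon$, the values of $H(Q|K)$ differ by at most $2\varepsilon\log\dim Q+(1+\varepsilon)h(\frac{\varepsilon}{1+\varepsilon})$ [22].

The next lemma gives one typical projector for all states of small conditional entropy.

**Lemma II.1.** *Let $a\in\mathbb R$ and $\eta>0$. There are $c>0$ and, for large $m$, permutation-invariant projectors $\Pi^{(m)}$ on $(QK)^m$ such that $\mathrm{tr}_{Q^m}\Pi^{(m)}\le 2^{m(a+\eta)}$, and $\mathrm{tr}[(1-\Pi^{(m)})\sigma^{\otimes m}]\le 2^{-cm}$ whenever $H(Q|K)_\sigma\le a$.*

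*Proof.* Put $\xi=\eta/5$. Mixing such a $\sigma$ with a little of the maximally mixed state gives a full-rank $\rho$ with three properties:

- $H(Q|K)_\rho\le a+\xi$;
- $|\mathrm{tr}\,\sigma\log\rho+H(\rho)|<\xi/2$;
- the same inequality holds for the marginals on $K$.

The last two conditions are open in $\sigma$. By compactness, finitely many states $\rho_j$ serve all $\sigma$.

Let $T_j$ project onto the eigenvalues of $\rho_j^{\otimes m}$ in the range $2^{-m(H(\rho_j)\pm\xi)}$, and define $T_j'$ likewise for the marginal on $K$. Put $M_j=T_j'T_jT_j'$. From $T_j\le2^{m(H(\rho_j)+\xi)}\rho_j^{\otimes m}$ we get $\mathrm{tr}_{Q^m}M_j\le2^{m(a+3\xi)}$.

Let $\Pi^{(m)}$ project onto the eigenvalues of $\sum_jM_j$ that are at least $2^{-\xi m}$. Then $\Pi^{(m)}\le2^{\xi m}\sum_jM_j$, which gives the first claim.

For the second, let $v$ purify $\sigma^{\otimes m}$. By Hoeffding's inequality, $\|v-M_jv\|$ is exponentially small in $m$ for the appropriate $j$. Since $M_j^2\le\sum_iM_i$, we also have $\|(1-\Pi^{(m)})M_j\|^2\le2^{-\xi m}$. ∎

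We also use an operator form of the duality between min- and max-entropy.

**Lemma II.2.** *If $\Pi$ is a projector on $QK$ and $N\ge0$ acts on $QK'$, then $\|\Pi N\Pi\|\le\|\mathrm{tr}_Q\Pi\|\,\|\mathrm{tr}_QN\|$.*

*Proof.* Let $L=\sqrt N$ and expand everything in a basis of $Q$. The blocks $\Pi_{ij}$ and $L_{jk}$ act on different systems. So for unit vectors $v,w$,

$$\langle v|\Pi L|w\rangle=\sum_{ijk}\langle L_{jk}^\dagger v_i|\Pi_{ij}w_k\rangle.$$

Apply Cauchy–Schwarz, using $\sum_{jk}L_{jk}L_{jk}^\dagger=\mathrm{tr}_QN$ and $\sum_{ij}\Pi_{ij}^\dagger\Pi_{ij}=\mathrm{tr}_Q\Pi$. ∎

### C. Hashing and Concentration

**Lemma II.3 (Leftover-hash lemma [23], [24]).** *Suppose that in a possibly subnormalized state, a classical $U$ can be guessed from $K$ with probability at most $p$. Let $\mathsf{Ext}$ be a random two-universal hash function with $k$-bit output. Then $\mathsf{Ext}(U)$ is within distance $\sqrt{2^kp}$ of being uniform and independent of $(K,\mathsf{Ext})$.*

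**Lemma II.4 (de Finetti reduction [25]).** *Let $N\ge0$ be a permutation-invariant operator on $m$ systems of dimension $D$. Then every state $\rho$ satisfies $\mathrm{tr}\,N\rho\le(m+1)^{D^2}\max_\sigma\mathrm{tr}\,N\sigma^{\otimes m}$.*

**Lemma II.5 (Matrix Chernoff bound [26]).** *Let $0\le N_u\le1$ be independent random $D\times D$ matrices with $\sum_u\mathbb E N_u\le1$. For $t\ge1$, $\Pr[\|\sum_uN_u\|\ge t]\le D(e/t)^t$.*

## III. Problem Statement

### A. Unfair Noisy Channels

**Definition III.1.** An *unfair channel* $\mathcal U$ from Alice to Bob consists of three quantum channels.

- If both parties are honest, each use acts as $\mathcal N:X\to Y$.
- If Alice is dishonest, it acts as $\mathcal N_A:Z\to Y$, and she supplies $Z$.
- If Bob is dishonest, it acts as $\mathcal N_B:XS\to W$. He supplies the setting $S$ and receives $W$.

Fix Stinespring isometries $U_A:Z\to YE$ and $U_B:XS\to WF$. Neither party has access to $E$ or $F$.

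An *imitation by Alice* is a channel $\alpha:X\to YE$ with $\mathrm{tr}_E\,\alpha=\mathcal N$ that consists of a channel $X\to Z$ followed by $U_A$. An *imitation by Bob* is a channel $\beta:X\to YF$ with $\mathrm{tr}_F\,\beta=\mathcal N$ that prepares a state on $SS'$, applies $U_B$, and then applies a channel $WS'\to Y$. We require that each party has at least one imitation.

Both sets of imitations are convex. They are also compact, since Bob's state may be taken pure with $\dim S'=\dim S$.

We call $\mathcal U$ *classical* if $S$ is trivial and the three channels measure their input and apply stochastic matrices $N(y|x)$, $N_A(y|z)$ and $N_B(w|x)$. The *binary $(\gamma_A,\gamma_B,\delta)$-channel* is the case where these are binary symmetric, with crossover probabilities $\delta$, $\gamma_A$ and $\gamma_B$ respectively, and $0<\gamma_A,\gamma_B\le\delta<\frac12$. A cheater who wants more noise can add it locally. The UNC has $\gamma_A=\gamma_B=\gamma$, and the elastic channel has $\gamma_A=\delta$.

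*Remark.* In [1], honest parties face an unknown crossover probability in $[\gamma,\delta]$. This does not change the capacities below (see Section VI-A).

### B. Commitment and Oblivious Transfer Capacities

The parties use $\mathcal U$ a total of $n$ times. At any point they may exchange any finite number of qubits over a two-way noiseless link. They have no other setup. The opening phase of a commitment uses only the link.

The ideal commitment takes $c\in\{0,1\}^k$ from the committer and notifies the verifier. It delivers $c$ when the committer asks. The ideal OT takes $s_0,s_1\in\{0,1\}^k$ from the sender and a bit $b$ from the receiver, and gives the receiver $s_b$.

A protocol is *$\varepsilon$-secure* if two conditions hold:

1. Honest executions fail with probability at most $\varepsilon$.
2. For each party there is a simulator, interacting with the ideal primitive, such that no distinguisher can tell the simulation from the protocol with advantage above $\varepsilon$. The distinguisher plays that party, chooses the other party's input and sees the other party's output.

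Simulators may abort and may not rewind. All machines are computationally unbounded. This is the statistical universal composability of [18], without the efficiency requirement on simulators. Errors add under composition.

For commitment, our converse needs only three weaker properties.

- *$\varepsilon$-soundness:* an honest opening is accepted with probability at least $1-\varepsilon$.
- *$\varepsilon$-concealment:* before the opening, any verifier's states for any two messages are within distance $\varepsilon$.
- *$\varepsilon$-binding:* split the messages into two classes, and fix any strategy for the commitment phase. If $p_j$ is the best probability of opening a message of class $j$, then $p_0+p_1\le1+\varepsilon$.

An $\varepsilon$-secure commitment has all three with parameter $2\varepsilon$.

A rate is *achievable* if it is the limit of $k/n$ along $\varepsilon$-secure protocols with $\varepsilon\to0$. The *capacity* is the supremum of the achievable rates. There are four capacities, because either party may be the committer or the OT sender.

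**Definition III.2.** A *witness* is a pure state $\varphi$ on $RX$ together with an isometry $J:RY\to AQB$, where $R,A,Q,B$ are arbitrary finite-dimensional systems. Define

$$\Delta(\varphi,J;\alpha,\beta)=-H(Q|BE)_{J\alpha(\varphi)J^\dagger}-H(Q|AF)_{J\beta(\varphi)J^\dagger},$$

$$\mathsf C(\mathcal U)=\min_{\alpha,\beta}\ \sup_{\varphi,J}\ \Delta(\varphi,J;\alpha,\beta).$$

If $E$ and $F$ were separate parts of one state, weak monotonicity of entropy would give $\Delta\le0$. Thus $\mathsf C$ measures the violation of that inequality that the cheaters cannot avoid. The minimum exists by lower semicontinuity, and $0\le\mathsf C\le2\log(\dim E\dim F)$.

**Theorem III.3.** *Let $\mathcal U$ be an unfair channel as in Definition III.1. With a free quantum link, its commitment and OT capacities in both directions all equal $\mathsf C(\mathcal U)$. Every smaller rate is achievable with negligible error. If $\mathsf C(\mathcal U)=0$, neither task can be performed for even one bit with error below an absolute constant, however often the channel is used.*

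**Theorem III.4.** *Suppose $\delta<\gamma_A+\gamma_B-2\gamma_A\gamma_B$. Put $\theta_A=\frac{\delta-\gamma_A}{1-2\gamma_A}$ and $\theta_B=\frac{\delta-\gamma_B}{1-2\gamma_B}$. The binary $(\gamma_A,\gamma_B,\delta)$-channel has*

$$\mathsf C=h(\gamma_A)+h(\gamma_B)-h(\theta_A)-h(\theta_B).$$

*In particular, a non-trivial UNC has OT capacity $2[h(\gamma)-h(\theta)]$ with a quantum link. For fixed $\gamma$ and $\mu=2\gamma(1-\gamma)-\delta\downarrow0$, this is $\Theta(\mu)$, whereas its OT capacity with a classical link is $O(\mu^2)$.*

**Theorem III.5.** *There is a classical unfair channel, with three honest inputs and four honest outputs, for which $\mathsf C>0$, although with a classical link it gives neither bit commitment nor OT with vanishing error, in either direction.*

## IV. Protocol – Direct Part

### A. Commitment

Assume $\mathsf C(\mathcal U)>0$. The function $\Delta$ is continuous and convex in $(\alpha,\beta)$. Two witnesses can be time-shared: put a flag in superposition in $R$, and let $J$ copy it into both $A$ and $B$. This averages their values of $\Delta$. Fan's minimax theorem [27] therefore lets us exchange the minimum and the supremum.

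So fix a witness for which $-a_E-a_F$ is positive and as close to $\mathsf C$ as desired, where

$$a_E=\max_\alpha H(Q|BE),\qquad a_F=\max_\beta H(Q|AF).$$

By time-sharing with a small weight on a maximally entangled input, we may assume that $\varphi$ has full Schmidt rank and that $\dim R=\dim X$.

Let $d=\dim Q$ and $\omega=J\mathcal N(\varphi)J^\dagger$. Let $\mathcal M$ be an informationally complete measurement on $AQB$, and let $q=\mathcal M(\omega)$. Let $\mathcal J^{-1}:AQB\to RY$ be a channel that inverts $J$ on its range.

One use of the channel by a cheater leaves the honest party's system and the environment in one of the convex compact sets

$$\mathcal K_E=\{U_A\zeta U_A^\dagger\},\qquad \mathcal K_F=\{\mathrm{tr}_W\,U_B(\varphi\otimes\zeta)U_B^\dagger\}.$$

Here $\zeta$ ranges over the states of $Z$ and of $S$ respectively. Fix a small $\eta>0$.

**Lemma IV.1.** *There are $\nu\in(0,1]$ and an observable $O_E$ on $YE$, of norm at most 1 and with nonpositive mean on $\mathcal K_E$, such that the following holds. If a state $\sigma$ on $AQBE$ has $\|\mathcal M(\sigma)-q\|_1\le2\nu$ and $\mathrm{tr}\,O_E\,\mathcal J^{-1}(\sigma)\le2\nu$, then $H(Q|BE)_\sigma\le a_E+\eta$. The same holds for $H(Q|AF)$, $a_F$ and $\mathcal K_F$, with an observable $O_F$ on $RF$.*

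*Proof.* Let $\mathcal D$ be the convex compact set of states with $\sigma_{AQB}=\omega$ and $H(Q|BE)_\sigma\ge a_E+\eta$. Each of them has the form $J\sigma'J^\dagger$ with $\sigma'_{RY}=\mathcal N(\varphi)$.

Suppose that $\sigma'_{YE}\in\mathcal K_E$. Then $\sigma'=U_A\sigma''_{RZ}U_A^\dagger$ with $\sigma''_R=\varphi_R$, so $\sigma''$ arises from $\varphi$ by a channel $X\to Z$. Since $\varphi$ has full rank, that channel defines an imitation. This contradicts the definition of $a_E$.

Hence the marginals $\sigma'_{YE}$ are strictly separated from $\mathcal K_E$. Choose $O_E$ with positive mean on them and nonpositive mean on $\mathcal K_E$, taking $O_E=0$ if $\mathcal D$ is empty. If no $\nu$ worked, a limit of counterexamples would be a point of $\mathcal D$ with nonpositive mean.

For $F$, suppose that $\sigma'_{RF}\in\mathcal K_F$. Purifying $\zeta$ by $S'$ gives a purification of $\sigma'_{RF}$ by $WS'$. Every extension of $\sigma'_{RF}$, in particular $\sigma'$, arises from it by a channel $WS'\to Y$. This again defines an imitation, and the rest of the argument is the same. Take the smaller of the two values of $\nu$. ∎

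Set

$$\tau=\min\left\{\tfrac{\nu}{32},\tfrac{\eta}{16\log d}\right\},\quad \ell_1=\lceil n(\log d+a_E+3\eta)\rceil,\quad \ell_2=\lceil\eta n\rceil,\quad k=\lfloor n(-a_E-a_F-8\eta)\rfloor.$$

To *check* a collection of systems $AQB$, a party selects each one independently with probability $\tau^2$ and measures the selected ones with $\mathcal M$. The check passes if the sample is nonempty and its empirical distribution is within $\nu$ of $q$ in $\ell_1$ norm.

We describe the protocol with Alice as committer. Bob lends her his channel outputs so that she can apply $J$. He hides decoys among them, as traps are hidden in quantum authentication [28]. The two successive hash challenges come from [6] and [1].

**Commitment Phase.** Alice has $c\in\{0,1\}^k$.

1. Alice prepares $\varphi^{\otimes n}$ and sends $X^n$ through the unfair channel.
2. Bob makes each position a *decoy* independently with probability $\tau$. At a decoy he sends Alice the first half of a fresh maximally entangled state $\Phi$ on $Y_i\bar Y_i$. At every other position he sends her the channel output.
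3. Alice applies $J$ at every position and checks the resulting systems. The measured positions are *dropped*. She aborts if the check fails or if more than $2\tau^2n$ positions are dropped.
4. Alice resets the dropped positions to a fixed state. She picks a uniform $u$, applies $P_u$ to $Q^n$, and sends $Q^nB^n$ and the list of dropped positions. Bob aborts if the list has more than $2\tau^2n$ entries.
5. Bob sends a uniformly random function $g_1$ with $\ell_1$-bit values. Alice returns $e_1=g_1(u)$.
6. Bob sends a uniformly random function $g_2$ with $\ell_2$-bit values. Alice returns $e_2=g_2(u)$, a random two-universal $\mathsf{Ext}$, and $c'=c\oplus\mathsf{Ext}(u)$.

**Opening Phase.**

1. Alice sends $u$ and $A^n$.
2. Bob verifies $e_1$ and $e_2$, undoes $P_u$, and discards the dropped positions. At each remaining decoy he applies $\mathcal J^{-1}$ and tests that $Y_i\bar Y_i$ is in the state $\Phi$. He checks the other remaining positions. If everything passes, he outputs $c'\oplus\mathsf{Ext}(u)$.

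If Bob is the committer, step 1 is unchanged. In the remaining steps, the parameters and the proof, exchange $(\text{Alice},R,A,E)$ with $(\text{Bob},Y,B,F)$.

**Theorem IV.2.** *The protocol is secure with exponentially small error.*

We first establish what the tests certify. For the analysis only, extend each check as follows. Every position in it is independently *measured* with probability $\tau^2$, a *probe* with probability $\tau$, and *idle* otherwise.

If Alice is dishonest, we consider Bob's check. Let $\Pi$ be the projector of Lemma II.1, with $K=BE$ and $a=a_E+\eta$, on the idle positions, and the identity elsewhere. Put $\Pi=0$ in the exponentially unlikely case that more than $8\tau n$ of the $n$ positions are not idle. Since $a_E\ge-\log d$ and $16\tau\log d\le\eta$,

$$\mathrm{tr}_{Q^n}\Pi\le2^{n(a_E+3\eta)}. \tag{2}$$

If Bob is dishonest, we consider Alice's check and define $\Pi$ in the same way, with $K=AF$ and $a_F$.

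**Lemma IV.3.** *In both cases, it is exponentially unlikely that the honest party's tests pass while a measurement of $\Pi$, made on the systems without the mask $P_u$, fails.*

*Proof.* Write $O$ for $O_E$ or $O_F$. At each probe, apply $\mathcal J^{-1}$ and measure $O$. Call the outcomes $o_i$, and let $\Sigma$ be their sum. These measurements act on other positions than the tests and $\Pi$, so they do not change the probability in question. We split according to the size of $\Sigma$.

*Case $\Sigma\le\nu\tau n/2$.* Fix the set of positions entering the check. Except with exponentially small probability, it has size $m\ge n/2$. Averaged over the three labels, the event is described by a permutation-invariant positive operator. By Lemma II.4 it suffices to treat states $\sigma^{\otimes m}$.

- If $\|\mathcal M(\sigma)-q\|_1>2\nu$, the check passes with exponentially small probability.
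- If $O$ has mean above $2\nu$, then $\mathbb E\Sigma>\nu\tau n$, and Hoeffding's inequality applies.
- Otherwise, Lemmas IV.1 and II.1 show that $\Pi$ fails with exponentially small probability.

*Case $\Sigma>\nu\tau n/2$, dishonest verifier.* Let $\rho$ be the state of the $n$ pairs (honest party's system, environment) as they leave the channel. Given the outcomes of measurements on the earlier pairs, each pair lies in $\mathcal K_E$ or $\mathcal K_F$, whatever the cheater does. So for either cheating party, and all $t\ge0$ and $0\le\lambda\le1$,

$$\mathrm{tr}\left[\rho\,(1+t+\lambda O)^{\otimes n}\right]\le(1+t)^n. \tag{3}$$

A dishonest verifier never touches these pairs. Thus $\mathbb E\prod_i(1+\lambda o_i)\le1$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, Markov's inequality bounds the probability by $e^{\lambda^2n-\lambda\nu\tau n/2}$. Take $\lambda=\nu\tau/4$.

*Case $\Sigma>\nu\tau n/2$, dishonest committer.* Now Alice handles the systems $Y_i$, and we need the decoys. Consider a reference experiment in which Bob keeps every channel output, now called $Y_i^0$, and sends half of $\Phi$ at every position. Run it until he has undone $P_u$ and applied $\mathcal J^{-1}$ everywhere, obtaining systems $Y_i'$. If the run aborts, fill these in arbitrarily and mark all positions as dropped.

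Let $\Omega$ be the resulting state, including the flags of the dropped positions. Its marginal on $(Y^0E\bar Y)^n$ is $\rho$ tensored with the maximally mixed state.

Put $D=\dim Y$ and $G=D\langle\Phi|_{Y^0\bar Y}$. The teleportation identity reads

$$G\,|v\rangle_{Y^0}|\Phi\rangle_{Y\bar Y}=|v\rangle_Y.$$

Nobody acts on $Y^0\bar Y$ during the run. Hence the real state for a given decoy set is obtained from $\Omega$ by applying $G$ at all other positions.

Let $O'$ and $O^0$ denote $O$ on $Y'E$ and on $Y^0E$. Let $\Phi$ now be the projector on $Y'\bar Y$. By the same identity, $N=G^\dagger O'G-O^0$ satisfies $\Phi N\Phi=0$. Also $\|N\|\le D^2+1$. Bounding the off-diagonal blocks by the arithmetic–geometric mean inequality gives

$$N\le\tfrac\nu8+\Lambda(1-\Phi),\qquad \Lambda=(D^2+1)+\tfrac8\nu(D^2+1)^2.$$

Take $\lambda=\min\{1/\Lambda,\ \nu\tau/8\}$ and define

$$\Xi=\mathbf 1[\text{all decoy tests pass}]\ (1-\lambda)^{\#\text{dropped}}\prod_{\text{probes}}(1+\lambda o_i).$$

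Averaging over decoys and probes gives $\mathbb E\,\Xi=\mathrm{tr}\,\Omega\,\Theta^{\otimes n}$, where $\Theta\ge0$ is controlled by the flag:

$$\Theta=\begin{cases}\tau\Phi+(1-\tau)G^\dagger(1+\tau\lambda O')G&\text{if not dropped},\\ (1-\lambda)\left(\tau+(1-\tau)G^\dagger G\right)&\text{if dropped}.\end{cases}$$

In both cases

$$\Theta\le\tau+(1-\tau)G^\dagger G+(1-\tau)\tau\lambda\left(O^0+\tfrac\nu8\right).$$

The right side acts only on $Y^0E\bar Y$, and $G^\dagger G$ averages to the identity over a maximally mixed $\bar Y$. So (3) gives $\mathbb E\,\Xi\le e^{\lambda\nu\tau n/8}$.

If Bob accepts and $\Sigma>\nu\tau n/2$, then

$$\ln\Xi\ge n\left(\lambda\nu\tau/2-\lambda^2-4\lambda\tau^2\right)\ge\lambda\nu\tau n/4.$$

Markov's inequality finishes the proof. ∎

*Proof of Theorem IV.2.*

*a) Soundness.* In an honest run, the outcomes of Alice's check are independent, with a distribution within $2\tau$ of $q$. Those of Bob's check have distribution $q$, and the decoy tests always pass. By Hoeffding's inequality, failure is exponentially unlikely.

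*b) Concealment.* Let Bob be dishonest, and purify all operations. Fix labels and check outcomes for which Alice continues. Let $v$ be the subnormalized vector just before $P_u$ is applied. By Lemma IV.3, replacing every such $v$ by $\Pi v$ changes the state by an exponentially small amount.

Suppose that after step 4 Bob guesses $u$ with a measurement $\{N_u\}$. Put $N=\sum_uP_u^\dagger N_uP_u$, so that $\mathrm{tr}_{Q^n}N=d^n$. By Lemma II.2 and the analogue of (2), his success probability is

$$d^{-2n}\langle v|\Pi N\Pi|v\rangle\le d^{-n}\,2^{n(a_F+3\eta)}\|v\|^2.$$

The replies $e_1,e_2$ increase it by a factor of at most $2^{\ell_1+\ell_2}$, because he could have guessed them. It is therefore at most $4\cdot2^{n(a_E+a_F+7\eta)}$. By Lemma II.3, the protocol is $\varepsilon$-concealing for an exponentially small $\varepsilon$.

To get a simulator we use the minimax argument behind the quantum impossibility proofs (cf. [29]). Purify honest Alice, and count $F^n$ as part of her memory. A purified distinguisher and a message $c$ determine a final vector $\Psi_c$ of the commitment phase. Let $L$ be the partial trace of $|\Psi_0\rangle\langle\Psi_c|$ over the distinguisher. By concealment and Uhlmann's theorem, $\|L\|_1\ge1-\varepsilon$.

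For fixed $c$ the operators $L$ form a convex set, since distinguishers can be mixed using a flag. By the minimax theorem, a single contraction $V_c$ on Alice's memory has $\mathrm{Re}\,\mathrm{tr}\,V_cL\ge1-\varepsilon$ for all of them.

The simulator runs the purified commitment to $0$. On learning $c$, it applies an isometric dilation of $V_c$ and opens honestly. Its error is at most $\sqrt{2\varepsilon}$.

*c) Binding.* Let Alice be dishonest. The simulator plays Bob, implements the channel by $U_A$, and keeps $E^n$. It draws the labels of Bob's check right after step 4, which fixes $\Pi$. Put $\Pi_u=P_u\Pi P_u^\dagger$.

By (1) and (2), $\sum_u\Pi_u\le2^{\ell_1}$. Apply Lemma II.5 with $t=n$, in dimension $2^{O(n)}$, and take a union bound over $e_1$. Except with exponentially small probability over $g_1$, every $e_1$ satisfies

$$\Gamma_*:=\sum_{u:\,g_1(u)=e_1}\Pi_u\le n.$$

Assume this from now on. For each value $e$ of $e_2$, let $\mathcal L_e=\{u:g_1(u)=e_1,\ g_2(u)=e\}$, and put

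$$\Gamma_e=\sum_{u\in\mathcal L_e}\Pi_u,\qquad M_e=\max(\Gamma_e,1)^{-1/2}.$$

After step 6 the simulator measures $(QBE)^n$ with the Kraus operators $\Pi_{\hat u}M_{e_2}$ for $\hat u\in\mathcal L_{e_2}$, completed by a failure outcome. It commits to $c'\oplus\mathsf{Ext}(\hat u)$, or to $0$ on failure. It later opens if and only if Bob's tests pass and Alice's $u$ equals $\hat u$.

Purify the distinguisher and fix all the classical data. Let $v$ be the subnormalized vector of the real protocol when an opening $u\in\mathcal L_{e_2}$ arrives. Bob need not unmask the idle positions. So his acceptance is described by a contraction $T_u$ that acts only on other positions and commutes with $\Pi_u$. The simulator's measurement commutes with Alice's later actions. The accepting branches are therefore $T_uv$ in the protocol and $T_u\Pi_uM_{e_2}v$ in the simulation.

By Lemma IV.3, the sum of $\|T_u(1-\Pi_u)v\|^2$ over all branches is exponentially small. It remains to bound the sum of $\|\Pi_u(1-M_{e_2})v\|^2$.

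Condition on the data up to $e_1$, and let $\sigma$ be the state of $(QBE)^n$ at that time. It does not depend on $g_2$, and it dominates the sum of the marginals of all later branches. The remaining sum is thus at most

$$\sum_e\mathrm{tr}\,\sigma\,\Gamma_e(1-M_e)^2\le\sum_e\mathrm{tr}\,\sigma\,\Gamma_e(\Gamma_e-1)^2.$$

Moreover,

$$\Gamma_e(\Gamma_e-1)^2=\sum_{u\in\mathcal L_e}(\Gamma_e-\Pi_u)\Pi_u(\Gamma_e-\Pi_u).$$

Each $u$ with $g_1(u)=e_1$ lies in $\mathcal L_e$ independently with probability $p=2^{-\ell_2}$. With $u,u'$ ranging over these keys, the expectation of this operator over $g_2$ is

$$p^2(1-p)\sum_{u\ne u'}\Pi_{u'}\Pi_u\Pi_{u'}+p^3\,\Gamma_*(\Gamma_*-1)^2\le p^2n^2+p^3n^3.$$

Summing over the $1/p$ values of $e$ gives $pn^2+p^2n^3$, which is exponentially small.

So the accepting parts of the two experiments are exponentially close. Bob sends nothing after $g_2$, so the distinguisher's state summed over acceptance and rejection is the same in both. Hence the rejecting parts are close as well. ∎

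The commitment rate tends to $-a_E-a_F-8\eta$, which can be made arbitrarily close to $\mathsf C(\mathcal U)$.

### B. Oblivious Transfer

We now convert committed bits into OT bits at rate one. The protocol adapts the measure-and-commit method of [17], applied to long blocks as in [19], with the sampling argument of [30].

We use Unruh's theorem [18]: with a quantum link, any polynomial-time classical two-party function can be evaluated with negligible error, from polynomially many ideal bit commitments.

Let $m$ and $\ell$ be integers, let $0<\eta<\frac14$, and put $k=\lfloor(1-4\eta)m\ell\rfloor$.

1. The sender prepares $2m$ blocks of $\ell$ EPR pairs, indexed by $(j,i)\in[m]\times\{0,1\}$. She sends one half of every pair.
2. For each $j$, the receiver picks a uniform bit $v_j$. He measures block $(j,v_j)$ in the Hadamard basis and commits to the outcome $r_j$.
3. The sender puts each $j$ into a set $I$ with probability $\eta$, and aborts if $|I|>2\eta m$. The parties securely evaluate the following function of $I$ and $(b,v_1,\dots,v_m)$. The receiver learns $I$. The sender learns $v_j$ for $j\in I$, and $w_j=v_j\oplus b\oplus1$ for $j\notin I$.
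4. For $j\in I$, the receiver opens $r_j$. The sender measures her halves of block $(j,v_j)$ in the Hadamard basis, and aborts if the outcome is not $r_j$.
5. For $i=0,1$, the sender measures the blocks $(j,w_j\oplus i)$ with $j\notin I$ in the computational basis, obtaining a string $t_i$. She sends a two-universal $\mathsf{Ext}_i$ and $s_i\oplus\mathsf{Ext}_i(t_i)$. The receiver obtains $t_b$ from his unmeasured blocks and recovers $s_b$.

Correctness is immediate. For security, treat the commitments and the function evaluation as ideal.

*Dishonest sender.* The simulator stores all the qubits. For $j\in I$ it chooses $v_j$, measures, and announces the outcome as the opening. For $j\notin I$ it returns a uniform $w_j$ and measures both blocks in the computational basis. It then computes both strings as the receiver would and submits them. This simulation is perfect.

*Dishonest receiver.* The values $b$, $v_j$ and $r_j$ are fixed independently of $I$, and the simulator sees them. Consider the sender's halves of the blocks $(j,v_j)$ in the Hadamard basis. The component in which more than $\eta m$ of them differ from $r_j$ passes step 4 with probability at most $(1-\eta)^{\eta m}$.

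In the other component, the untested blocks lie in the span of at most $2^{m+\eta m\ell}$ Hadamard basis vectors. These are exactly the blocks that produce $t_{1-b}$, and they contain at least $(1-2\eta)m\ell$ qubits. The projection of any computational basis vector onto that span has squared norm at most

$$2^{m-(1-3\eta)m\ell}.$$

This bounds the probability of guessing $t_{1-b}$ from all other systems, including $t_b$. The simulator obtains $s_b$ from the ideal OT and runs the sender with $s_{1-b}=0$. By Lemma II.3, its error is exponentially small in $m$ once $\ell\ge2/\eta$.

*Rate.* Implement the $m$ long commitments at a rate $r<\mathsf C$. Step 3 needs $\mathrm{poly}(m)$ bit commitments, independently of $\ell$. Implement each of them with $m$ channel uses. Then $n\le m\ell/r+\mathrm{poly}(m)$. If $\ell$ is a large enough power of $m$, the rate approaches at least $(1-4\eta)r$ and the error is negligible. This proves the direct part of Theorem III.3.

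## V. Converse

Fix imitations $\alpha,\beta$ that attain the minimum in $\mathsf C$. Purify them to isometries $X\to YEE'$ and $X\to YFF'$, where the cheater keeps $E'$ or $F'$. Both dilate $\mathcal N$. So if $K$ is the minimal environment of $\mathcal N$, they arise from isometries $K\to EE'$ and $K\to FF'$.

Take any protocol, purify the honest parties, and stop at any point after the $n$ channel uses. The result is a pure state on $C\hat A\hat BK^n$. Here $C$ is a register of our choice, and $\hat A,\hat B$ are the parties' remaining registers.

Applying $K\to EE'$ at every position gives the state produced by a dishonest Alice who uses $\alpha$ and otherwise follows the purified protocol. Applying $K\to FF'$ gives the state produced by the corresponding dishonest Bob.

**Lemma V.1.** $-H(C|\hat BE^n)-H(C|\hat AF^n)\le n\,\mathsf C(\mathcal U)$.

*Proof.* We exchange one position at a time, as in the Csiszár–Körner argument [21] used in [1]. Put $B_i=\hat BE^{<i}F'^{>i}$ and $A_i=\hat AE'^{<i}F^{>i}$. By purity, the left side equals

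$$H(C|\hat BF'^n)-H(C|\hat BE^n)=\sum_i\left[H(C|B_iF_i')-H(C|B_iE_i)\right].$$

By purity again, the $i$-th term is $-H(C|A_iF_i)-H(C|B_iE_i)$.

Let $\varphi_i$ purify the $i$-th channel input. Nobody touches $K_i$ after it is created. So the pure state on $A_iCB_iK_i$ and the dilation of $\mathcal N(\varphi_i)$ on $RYK$ purify the same state of $K_i$. After enlarging $A_i$ if necessary, they are related by an isometry $J_i:RY\to A_iCB_i$. The $i$-th term is then $\Delta(\varphi_i,J_i;\alpha,\beta)\le\mathsf C$. ∎

The lemma is symmetric in the two parties, so we may let Alice be the committer or the OT sender. For each task we exhibit a uniform classical $k$-bit string $C$ with two properties:

- (P1) $C$ is within distance $5\varepsilon$ of being independent of $\hat BF'^n$.
- (P2) $C$ can be guessed from $\hat BE^n$ with error at most $5\sqrt\varepsilon$.

By continuity of the conditional entropy, Fano's inequality and Lemma V.1, these give

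$$(1-f(\varepsilon))\,k\le n\,\mathsf C(\mathcal U)+f(\varepsilon),$$

for a universal function $f$ with $f(\varepsilon)\to0$ as $\varepsilon\to0$. This yields the upper bound on all four capacities. Taking $k=1$ yields the last statement of Theorem III.3.

*Commitment.* Assume $\varepsilon$-soundness, $\varepsilon$-concealment and $\varepsilon$-binding. Let Alice commit to a uniform superposition of messages. Let $C$ be an untouched copy of the message, with a second copy in $\hat A$. Stop after the commitment phase. Concealment gives (P1).

For $r\ne0$ in $\{0,1\}^k$, let $\Psi_j$ be the state conditioned on $r\cdot C=j$. Let $\phi$ be the fidelity of the marginals of $\Psi_0$ and $\Psi_1$ on $\hat BE^n$. A dishonest Alice holds everything else.

She can create $\Psi_0$ and open honestly, so $p_0\ge1-\varepsilon$. By Uhlmann's theorem she can instead reach a vector with overlap $\phi$ with $\Psi_1$. Opening honestly then gives $\sqrt{p_1}\ge\phi-\sqrt\varepsilon$. Binding requires $p_1\le2\varepsilon$, so $\phi\le(1+\sqrt2)\sqrt\varepsilon$.

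Hence some $\pm1$-valued observable $O_r$ on $\hat BE^n$ has correlation at least $1-(1+\sqrt2)\sqrt\varepsilon$ with $(-1)^{r\cdot C}$. Put $O_0=1$. Following [31], define

$$L_c=2^{-k}\sum_r(-1)^{r\cdot c}O_r.$$

Then $\sum_cL_c^2=1$. If $\rho_c$ is the state of $\hat BE^n$ given $C=c$, the measurement $\{L_c^2\}$ succeeds with probability

$$\mathbb E_c\,\mathrm{tr}\,\rho_cL_c^2\ge\left(\mathbb E_c\,\mathrm{tr}\,\rho_cL_c\right)^2\ge1-5\sqrt\varepsilon.$$

This is (P2).

*Oblivious transfer.* Let $s_0,s_1$ be in uniform superposition, with copies in $\hat A$, and let $C$ be a further copy of $s_1$. Let $\Psi_b$ be the final state for choice $b$. We apply the lemma to $\Psi_0$.

A dishonest Alice's states for the two choices are within distance $2\varepsilon$. So a unitary on $\hat BE^n$ takes $\Psi_0$ to within distance $2\sqrt\varepsilon$ of $\Psi_1$. There Bob's output equals $C$ except with probability $\varepsilon$. This gives (P2).

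The dishonest Bob with $b=0$ outputs $s_0$ except with probability $\varepsilon$. If his simulator requests $s_1$ with probability $\pi$, the simulated output is wrong with probability at least $\pi/2$. Thus $\pi\le4\varepsilon$, which gives (P1). This completes the proof of Theorem III.3. ∎

## VI. Classical Unfair Channels

For a classical channel, a *classical imitation* is a stochastic matrix $T(z|x)$ with $\sum_zT(z|x)N_A(y|z)=N(y|x)$, or a stochastic matrix $D(y|w)$ with $\sum_wN_B(w|x)D(y|w)=N(y|x)$. Together with an input distribution $p$, they define Markov chains $X-Z-Y$ and $X-W-Y$.

Let $\psi_{xy}$ be unit vectors on $AQB$. For distributions $a$ and $b$ on the input and output alphabets, let $f_\psi(a,b)$ be the entropy $H(Q|BB_0)$ of the vector

$$\sum_{x,y}\sqrt{a(x)b(y)}\ |x\rangle_{A_0}|y\rangle_{B_0}|\psi_{xy}\rangle.$$

**Lemma VI.1.** *For a classical unfair channel,*

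$$\mathsf C=\min_{T,D}\ \sup_{p,\psi}\ \Big[\mathbb E\,f_\psi(P_{X|W},P_{Y|W})-\mathbb E\,f_\psi(P_{X|Z},P_{Y|Z})\Big].$$

*Proof.* The environment $E$ records $(z,y)$, and $F$ records $(x,w)$. Write a witness as $\varphi=\sum_x\sqrt{p(x)}|r_x\rangle|x\rangle$, and put $\psi_{xy}=J|r_x\rangle|y\rangle$. Under classical imitations, $z$ and $w$ are classical. The record of $y$ in $E$ plays the role of $B_0$, and the record of $x$ in $F$ plays the role of $A_0$. So $\Delta$ equals the bracket, which proves "$\le$".

Conversely, given $p$ and $\psi$, take $\varphi=\sum_x\sqrt{p(x)}|x\rangle|x\rangle$ and $J|x,y\rangle=|x\rangle_{A_0}|y\rangle_{B_0}|\psi_{xy}\rangle$. Include $A_0$ in $A$ and $B_0$ in $B$.

Let $\alpha,\beta$ be arbitrary imitations. Tracing out $A$ dephases the input of $\alpha$, and tracing out $B$ dephases the output of $\beta$. Dephasing $z$ in $E$ and $w$ in $F$ can only decrease $\Delta$. After these steps the imitations are classical, and $\Delta$ is the bracket. This proves "$\ge$". ∎

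### A. Proof of Theorem III.4

*The formula.* The only classical imitations are the binary symmetric channels with parameters $\theta_A$ and $\theta_B$. Take $p$ uniform and $\psi_{xy}=|x,y\rangle_Q$. Then $f_\psi(a,b)=H(a)-H(b)$, and the bracket equals the claimed value.

For the upper bound, the hypothesis on $\delta$ gives $\rho\in(0,\frac12)$ with

$$1-2\rho=\frac{(1-2\gamma_A)(1-2\gamma_B)}{1-2\delta}.$$

So both Markov chains are marginals of one chain $X-Z-W-Y$, with crossover probabilities $\theta_A$, $\rho$ and $\theta_B$.

For fixed $b$, the state of $QBB_0$ is prepared from a sample $x\sim a$. By data processing,

$$\mathbb E f_\psi(P_{X|W},P_{Y|W})-\mathbb E f_\psi(P_{X|Z},P_{Y|W})=I(Q;Z|BB_0W)\le I(X;Z|W).$$

Since $f_\psi=-H(Q|AA_0)$, the same argument gives

$$\mathbb E f_\psi(P_{X|Z},P_{Y|W})-\mathbb E f_\psi(P_{X|Z},P_{Y|Z})\le I(Y;W|Z).$$

Finally, $I(Y;W|Z)=h(\gamma_A)-h(\theta_B)$, and

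$$I(X;Z|W)=h(\gamma_B)-h(\theta_A)+H(Z)-H(W)\le h(\gamma_B)-h(\theta_A).$$

This proves the formula. For the UNC we have $\gamma-\theta=\mu/(1-2\gamma)$, so $\mathsf C=\Theta(\mu)$.

*Unknown honest noise.* Suppose honest parties face a fixed but unknown crossover probability in $[\gamma,\delta]$. The converse still applies, because that probability may be $\delta$. For the direct part, Alice first sends $\lceil\sqrt n\,\rceil$ zeros. Bob estimates the noise and from then on adds enough to bring it to $\delta+o(1)$. The checks tolerate this error. The added noise gives a dishonest Alice no new power, since a simulator can apply it to her inputs.

*The classical link.* Consider the UNC. A dishonest Alice who imitates through $Z$ can form a bit $L$ as follows. If $Z\ne X$, she sets $L=Z$. If $Z=X$, she lets $L$ be $Z$ flipped with probability

$$t=1-\frac{\delta}{2\gamma(1-\theta)}.$$

Here $t\in[0,1)$, because $\delta=\theta(1-\gamma)+\gamma(1-\theta)$ and $\theta\le\gamma$. This choice makes $L$ uniform whenever $X\ne Y$. So the law of $L$ given $(x,y)$ is symmetric in $x$ and $y$. A dishonest Bob can therefore generate a bit with the same law from $(Y,W)$.

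Run an $\varepsilon$-secure classical OT protocol with uniform strings, and let $M$ be its transcript. The dishonest sender can generate $L^n$. Hence the law of $(s_0,M,L^n)$ changes by at most $2\varepsilon$ between $b=0$ and $b=1$. The dishonest receiver can also generate $L^n$. So for $b=1$, the argument for (P1) shows that $s_0$ is within distance $5\varepsilon$ of being independent of $(M,L^n)$.

It follows that for $b=0$, the string $s_0$ is a shared key that is secret from an eavesdropper who sees $(M,L^n)$. With unlimited public discussion, the rate of such a key is at most $\max_pI(X;Y|L)$ [32].

This maximum is at most $\max_{x,l}D\big(P_{Y|x,l}\,\|\,N_A(\cdot|l)\big)$. At $\mu=0$ we have $t=0$ and $L=Z$, so the two distributions coincide. They have full support and depend smoothly on $\delta$. The divergence is therefore $O(\mu^2)$. ∎

### B. Proof of Theorem III.5

*The channel.* The honest inputs are $x\in\{1,2,3\}$, and the outputs are $y\in\{0,1,2,3\}$. Let $\pi_j$ be the output distribution with mass $\frac58$ on $j$ and $\frac18$ on each other symbol. The four distributions $\pi_j$ are linearly independent.

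- A dishonest Alice has inputs $z=(j,e)\in\{1,2,3\}\times\{0,1\}$, with $N_A(\cdot|j,0)=\pi_j$ and $N_A(\cdot|j,1)=\frac12(\pi_j+\pi_0)$.
- The honest distribution $N(\cdot|x)$ is the average of $N_A(\cdot|j,e)$ over the four pairs with $j\ne x$.
- A dishonest Bob receives $x$, except that with probability $\kappa=10^{-3}$ he receives an erasure $\bot$.

Alice can imitate by choosing one of those four pairs uniformly. Call this imitation $T_0$. Bob can imitate by

$$D_0(\cdot|\bot)=\pi_0,\qquad D_0(\cdot|x)=\frac{N(\cdot|x)-\kappa\pi_0}{1-\kappa}.$$

*Positivity of $\mathsf C$.* By linear independence, every imitation $T(\cdot|x)$ is supported on pairs with $j\ne x$. So every posterior $P_{X|z}$ is supported on at most two inputs.

Let $|a_1\rangle,|a_2\rangle,|a_3\rangle$ be unit vectors at angles of $120^\circ$ in a real plane, and let $|o\rangle$ be a unit vector orthogonal to that plane. Take $p$ uniform and, for small $t>0$,

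$$\psi_{xy}=\tfrac1{\sqrt2}\sum_{s=\pm1}|s\rangle_A|s\rangle_Q\left(\sqrt{1-t}\,|a_x\rangle+s\sqrt t\,|o\rangle\right)_B.$$

Then $f_\psi(a,b)=1-\chi(a)$, where $\chi(a)$ is the Holevo information about $s$ in $B$ when $x\sim a$. There are three cases.

- If $a$ is a point mass, then $\chi(a)=h(t)$.
- If $a$ is uniform, then $\chi(a)=0$, because $\sum_x|a_x\rangle=0$.
- If $a$ is supported on two points, put $\rho_a=\sum_xa(x)|a_x\rangle\langle a_x|$. The average state of $B$ has entropy $h(t)+(1-t)H(\rho_a)$. Given $s$, the state is a mixture of two vectors with overlap $-\frac12+\frac32t$, so its entropy is $H(\rho_a)+O(t)$. Thus $\chi(a)=h(t)-O(t)$.

For each fixed $(T,D)$, the bracket in Lemma VI.1 is therefore

$$h(t)-O(t)-(1-\kappa)h(t)=\kappa h(t)-O(t).$$

This is positive for small $t$. Since the minimum over $(T,D)$ is attained, $\mathsf C>0$.

*Two comparisons.* Let $P(z|x,y)$ and $P(w|x,y)$ be the conditional laws under $T_0$ and $D_0$. All entries of $N$, $N_A$ and $D_0$ lie in $[\frac18,\frac58]$. Hence

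$$P(j,e|x,y)\ge\tfrac1{20}\ \text{ for }j\ne x,\qquad P(\bot|x,y)\in[\kappa/5,\,5\kappa].$$

(i) *Fix $y$, and view these laws as channels with input $X$. Then $I(U;Z)\le I(U;W)$ for every classical $U$ jointly distributed with $X$.*

Any two inputs share two values of $z$, so their output laws are within distance $\frac9{10}$. The contraction coefficient of mutual information is at most the largest such distance [33]. So $I(U;Z)\le\frac9{10}I(U;X)$. The channel to $W$ can be degraded to an erasure channel with erasure probability $5\kappa$. So $I(U;W)\ge(1-5\kappa)I(U;X)$.

(ii) *Fix $x$, and view these laws as channels with input $Y$. Then $I(U;W)\le I(U;Z)$ for every classical $U$ jointly distributed with $Y$.*

For $j\ne x$ we have $\pi_0=2N_A(\cdot|j,1)-N_A(\cdot|j,0)$. Therefore

$$P(\bot|x,y)=4\kappa\left[2P(j,1|x,y)-P(j,0|x,y)\right].$$

Take two input distributions whose $Z$-outputs differ by $\lambda$ in $\ell_1$ norm. Their probabilities of $\bot$ differ by at most $8\kappa\lambda$. The $W$-outputs are binary, so by the $\chi^2$ bound their divergence in nats is at most

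$$\frac{64\kappa^2\lambda^2}{(\kappa/5)(1-5\kappa)}\le\frac{\lambda^2}2.$$

By Pinsker's inequality, this is at most the divergence of the $Z$-outputs. Averaging over $U$ gives (ii).

*Impossibility with a classical link.* Consider an $\varepsilon$-sound, $\varepsilon$-concealing and $\varepsilon$-binding classical protocol in which Alice commits to a uniform bit $C$. Let $M$ be the transcript of an honest commitment phase. Attach to each channel use variables $Z_i$ and $W_i$, drawn independently given $(X_i,Y_i)$ from the laws above. A dishonest Alice obtains $Z^n$ by using $T_0$, and a dishonest Bob obtains $W^n$ by using $D_0$.

Given $(M,Z^n)$, Alice's remaining data are independent of honest Bob's. She can commit to $0$ and later resample her data conditioned on $(M,Z^n)$ and $C=1$. This opens $1$ with probability at least $1-\varepsilon-\lambda$, where $\lambda$ is the distance between the laws of $(M,Z^n)$ for the two bits. Binding forces $\lambda\ge1-3\varepsilon$. For small $\varepsilon$, this gives $H(C|MY^nZ^n)\le h(3\varepsilon/2)$.

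Now replace $Z_i$ by $W_i$, one index at a time. Conditioned on $M$, $Y^n$ and the other attached variables, comparison (i) shows that the entropy does not increase. Hence $H(C|MY^nW^n)\le h(3\varepsilon/2)$. This contradicts concealment when $\varepsilon$ is small.

If Bob commits, exchange the roles and use (ii). OT implies commitment classically [2], so it is impossible too. ∎

## VII. Final Remarks

With a free quantum link, the single quantity $\mathsf C(\mathcal U)$ decides whether an unfair channel as in Definition III.1 supports commitment and OT, and at what rate. Several questions remain.

We have no bound on the dimension of the witness, so the general formula is not yet an algorithm. Our commitment protocol uses random functions and unbounded simulators, and an efficient version would be desirable. Channels that give a dishonest sender feedback are not covered.

For the UNC with a classical link, Theorem III.4 shows that near the threshold the OT capacity is a vanishing fraction of the commitment capacity found in [1]. We do not know whether the exponent 2 is tight.
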